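# Beating the Myopic Policy in Online Assortment Optimization with Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller rents out products with limited inventories to customers whose sequence is fixed by an oblivious adversary. Each customer is shown an assortment, chooses according to a substitutable choice model, and returns the chosen unit after a random time whose distribution depends only on the product. Gong et al. (2022) proved that the myopic policy earns at least half the revenue of a clairvoyant policy. They left open whether one can do better without large inventories. We show that one can. We give a randomized policy that is $(1/2+10^{-19})$-competitive for all inventories, revenues, usage distributions and downward-closed families of feasible assortments. The policy needs an exact solver for the static assortment problem, samples from each usage distribution, and one quantile of each. The margin is very small and is not optimized: the result establishes that $1/2$ is not the limit in this model. The proof rests on a new coupling that preserves the law of the clairvoyant policy but correlates its sales with the random choices of the online policy.

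**Keywords:** assortment optimization • reusable resources • online algorithms • coupling • competitive ratio

## 1. Introduction

Rental platforms and cloud providers decide what to show a customer without knowing who will come next, which product will be chosen, or when it will come back. Gong et al. (2022) modeled this as online assortment optimization with reusable products and adversarial arrivals. Their main theorem states that always offering the assortment of highest immediate expected revenue is $1/2$-competitive.

When all inventories are large, the optimal ratio is $1-1/e$ (Goyal et al. 2025). For general inventories, $1/2$ has been beaten in special cases, notably matching with reuse and matching with random rewards but no reuse. To our knowledge, $1/2$ has remained the best guarantee for the full model. This paper improves on it under the two assumptions of Gong et al. Write $\phi_t(i,S)$ for the probability that customer $t$ chooses product $i$ from assortment $S$.

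**Assumption 1.** *If $i\in S\subseteq S'$, then $\phi_t(i,S)\ge\phi_t(i,S')$.*

**Assumption 2.** *Usage durations are independent, and their distribution $F_i$ depends only on the product $i$.*

Gong et al. show that no constant ratio is possible without Assumption 2.

### 1.1. Mathematical Formulation

There are $n$ products with positive integer inventories. A rental of product $i$ earns expected revenue $r_i>0$. A unit rented in period $s$ is available again in period $s+D$, where $D\sim F_i$ takes values in $\{1,2,\dots,\infty\}$. Let $G_i(a)=\mathbb P(D>a)$.

The horizon $T$ and the choice models $\phi_1,\dots,\phi_T$ are fixed in advance and are unknown to the seller. In period $t$ the seller learns $\phi_t$ and offers a set of in-stock products from a family $\mathcal S$. The customer rents at most one product. The family $\mathcal S$ is closed under taking subsets, a property that the analysis of the myopic policy also uses.

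The *benchmark* is an optimal policy that knows $T$, all choice models and all distributions, but no random outcome in advance. We even allow it to see each duration as soon as the rental begins. We may take it to be deterministic. Let OPT be its expected revenue and ALG that of our policy.

### 1.2. Our Contributions

Our main result, Theorem 1, is a randomized online policy with
$$\mathrm{ALG}\ \ge\ \left(\tfrac12+10^{-19}\right)\mathrm{OPT}$$
on every instance of this model. Randomization is necessary, and no policy can exceed $1-1/e$, because online bipartite matching is a special case (Karp et al. 1990).

The policy calls an oracle that maximizes $\sum_{i\in S}w_i\phi_t(i,S)$ over $S\in\mathcal S$ for given weights $w\ge0$. The number of calls per customer is a very large absolute constant plus a term quadratic in the number of units. Unlike the myopic policy, ours also samples from each $F_i$ and knows the ages $a$ at which $G_i(a)\ge0.98$. We make no claim of practical advantage.

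### 1.3. Challenges and New Techniques

The fluid linear program cannot certify a ratio above $1/2$. Take one unit with purchase probability $1/d$ and fixed duration $d$. The program sells at rate $1/d$, whereas no policy has a long-run rate above $1/(2d-1)$. We must therefore compare with the benchmark itself.

The analysis of the myopic policy divides the benchmark's revenue according to whether the online policy has the product in stock, and bounds each part by ALG. We gain on these bounds in two ways.

First, the policy sometimes pairs the customer's real choice with a simulated one and hides from its own records which is which. It can read this bit later, when doing so improves an assortment. This yields a gain whenever the benchmark offers the product with a purchase probability that is not too small.

Second, when the benchmark's purchase probability is small, or the rental has already lasted long, the benchmark's own outcomes are noisy. Our coupling moves its sales toward the sample paths on which the online policy is out of stock. It then exhausts the product sooner on those paths, and less of its revenue is blocked.

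Later customers can destroy either gain. The policy therefore places small penalties on the affected products, so that a destroyed gain leaves a surplus in the accounts.

### 1.4. Related Work

All of the following results concern adversarial arrivals. For unit-capacity matching with a common deterministic duration, Delong et al. (2024) obtained $0.589$ and Cheng (2026) obtained $1-1/e$. The closest results are two recent ones.

- Bei et al. (2026) allow arbitrary usage distributions in matching, where the seller assigns the product and there is no customer choice. They obtain $0.5119$ for equal revenues, and $0.500034$ for general revenues given sampling access.
- Udwani (2026) treats single-product offers with arbitrary success probabilities and no reuse. He obtains $0.591$ for equal revenues and $0.531$ in general.

Baek and Wang (2023) improve the guarantee of greedy matching when products may return immediately. On their own special cases these results have much better constants than ours. None of them covers assortments, or random choice together with reuse.

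We use several existing ideas. The division of the benchmark's revenue, and the coupling of durations across the two policies, come from Gong et al. (2022). Sharing a random bit between two candidates and consulting it later is the idea behind online correlated selection (Fahrbach et al. 2022), which Delong et al. adapted to rentals. Penalties that grow with allocation come from inventory balancing (Golrezaei et al. 2014). Correlating the successes of the benchmark and the algorithm is central to Goyal and Udwani (2023). Lemma 1 is due to Feng et al. (2024) and Goyal et al. (2025).

### 1.5. Outline

Section 2 defines the policy. Section 3 derives the guarantee from three lemmas, constructs the coupling, and then proves the lemmas. Section 4 concludes.

## 2. The Sealed-Pair Policy

### 2.1. From Arbitrary to Unit Inventory

As in Gong et al. (2022, Proposition 1), we treat each unit as a separate product. A set of units is feasible if it contains at most one unit of each product and those products form a member of $\mathcal S$. Units inherit the choice probabilities of their products. This preserves both assumptions, closure under subsets, and the attainable revenues. The oracle is applied to the highest-weight unit of each product.

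From now on all inventories equal one and $r_1\le\dots\le r_n$. Index $0$ denotes no purchase, with $r_0=0$.

### 2.2. Notation

The policy uses the constants
$$\varepsilon=1/50,\qquad \eta=5\cdot10^{-15},\qquad m=10^{20}.$$
An age $a$ is *young* for product $i$ if $G_i(a)\ge1-\varepsilon$, and *old* otherwise.

The *choice vector* of $S$ has entries $\phi_t(i,S)$ on $S$ and zeros elsewhere. For $w\in\mathbb R^n$, let $V(w)$ be the maximum of $\langle w,x\rangle$ over choice vectors of feasible sets. By Assumption 1, the maximum is attained by a set containing only products of positive weight, and one oracle call finds such a set. We call its choice vector a *best response* to $w$.

**Lemma 1.** *Let $x$ be an average of choice vectors of feasible sets, and let $U$ be any set of products. There is a random feasible subset of $U$ from which each $i\in U$ is chosen with probability exactly $x_i$.*

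**Proof.** By averaging and Assumption 1, it suffices to realize any target $0\le y_i\le\phi_t(i,S)$, $i\in S$, using subsets of a feasible set $S$. Delete the products with zero target. If any remain, offer $S$ with probability $\alpha=\min_{i\in S} y_i/\phi_t(i,S)$. With the remaining probability, recurse on the target $(y-\alpha\phi_t(\cdot,S))/(1-\alpha)$. This target is at most $\phi_t(\cdot,S)$ and has a zero entry. □

### 2.3. The State of the Policy

A *timer* has a product $i$, a start $s$ and a duration drawn from $F_i$. Its age in period $t$ is $t-s$, and it is *running* while its duration exceeds its age. Every rental is a *real* timer. The policy also creates *simulated* timers by sampling.

Each product carries at most one *job* and at most one *ghost*, each of which is a running timer. A product without a job is *free*.

- An *open job* is a real rental. It has weight $1$.
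- A *sealed job* has weight $1/2$ and belongs to a *pair*. A pair has a *leader* and at most one *partner*, whose product has a smaller index. A hidden fair bit says whether the leader is real and the partner simulated, or the reverse. The pair also has a counter $z\in[0,1]$, initially $0$.
- A *ghost* is a simulated timer that only causes a penalty.

To *open* a pair is to read its bit and dissolve it. Its real job, if present, becomes open, and its simulated job, if present, is discarded. Discarded timers keep running, but they matter only in Step 1 below.

Let $u_j$ be the weight of the job on product $j$, with $u_j=0$ if $j$ is free. Define $w_j=r_j(1-u_j)-\pi_j$, where the penalty is
$$\pi_j=\begin{cases}
40\eta r_j&\text{if $j$ is free and has a ghost},\\
\eta r_j&\text{if $j$ carries a leader},\\
\eta r_i&\text{if $j$ carries the partner of a leader on $i$, in inspection mode},\\
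\eta r_i(2+z)/3&\text{if $j$ carries the partner of a leader on $i$, in another mode},\\
0&\text{otherwise.}
\end{cases}$$

### 2.4. One Period of the Policy

**Step 1 (update).** Remove all jobs and ghosts that have stopped running. Also remove a ghost with start $s$ if $t=2s'-s$ for some running timer of the same product with start $s'>s$.

Then open every pair whose leader has stopped running or is old. If a running old leader turns out to be simulated, keep it as a ghost. The moment after Step 1 is called the *start of period $t$*.

**Step 2 (choose a vector $x$).** Draw a mode: *inspection* with probability $\varepsilon$, *pairing* with probability $\varepsilon$, and *plain* otherwise.

In inspection mode, consider a pair with leader on $i$, and let $w^{(0)},w^{(1)}$ be the two weight vectors that opening it could produce. While some pair satisfies
$$\tfrac12\big(V(w^{(0)})+V(w^{(1)})\big)\ge V(w)+250\eta r_i,$$
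open it and update $w$. Then let $x$ be a best response to $w$.

In the other two modes, put $h_j=r_j(1-u_j)/4$, and add $\eta r_i(1-z)/3$ to $h_j$ if $j$ carries the partner of a leader on $i$. Let $y^0=0$. For $\ell=1,\dots,m$, let $x^\ell$ be a best response to $(w_j-h_jy_j^{\ell-1})_j$ and put $y^\ell=y^{\ell-1}+x^\ell/m$. Set $x=y^m$. For each pair with a partner on some $j$, replace $z$ by $z+(1-z)x_j$.

**Step 3 (make the offer).**

(a) Use Lemma 1 so that each product physically in stock is rented with probability $x_i$. The *real draw* is the product rented. If there is no sale, the real draw is an out-of-stock product $i$ with probability $x_i/(1-\sum_{j\text{ in stock}}x_j)$, and is $0$ otherwise. Thus it has law $x$ whatever the hidden bits are. In pairing mode, also take an independent *simulated draw* with law $x$.

(b) Open every pair that has a job on a drawn product; we say that the draw *hits* the pair. Then replace by $0$ every draw whose product has an open job. The real draw is now nonzero exactly when a sale took place.

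(c) The period is *suitable* if the mode is pairing, the two draws differ, and the larger one has no ghost. In a suitable period, with probability $1/3$, create a pair. Its leader is on the larger draw, and its partner is on the smaller draw unless that is $0$. Its bit records which draw was real. In all other cases, a nonzero real draw starts an open job.

The two draws are exchangeable, and real and simulated timers have the same law. Hence, given the policy's records, the unread bits are independent and fair. In the analysis we toss each bit only when it is read.

## 3. Competitive Ratio of the Sealed-Pair Policy

### 3.1. Notation and Main Theorem

The analysis uses the constants
$$\rho=10^{-10},\qquad\theta_1=4\eta,\qquad\theta_2=2100\eta,\qquad\theta=2\theta_1+\theta_2.$$
Note that $\eta=\rho/20000$.

We run the policy and the benchmark under the coupling of Section 3.2. Let $p_t=(p_{it})_i$ be the choice vector of the benchmark's assortment. It is a function of the benchmark's earlier outcomes. Let $u_{it}$ be the job weight at the start of period $t$, and let $u'_{it}$ be the weight after Step 2. Put $\bar x_{it}=(1-u'_{it})x_{it}$. Then
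$$\mathrm{ALG}=\mathbb E\sum_{i,t}r_i\bar x_{it},\qquad \mathrm{OPT}=\mathbb E\sum_{i,t}r_ip_{it}.$$

The proof tracks the expectations of the following totals.

| Symbol | Total |
|---|---|
| $B$ | $\sum_{i,t} r_ip_{it}u_{it}$ |
| $W$ | $\sum_{i,t} r_ip_{it}\bar x_{it}$ |
| $R$ | $\sum r_i\bar x_{it}$ over pairing periods |
| $C$ | $\sum r_i\bar x_{it}x_{it}$ over pairing and plain periods |
| $Y$ | $\sum r_ip_{it}$ over $(i,t)$ such that $i$ is free and has a ghost at the start of $t$ |
| $Z$ | $\sum r_ip_{it}$ over $(i,t)$ such that $i$ carries a leader at the start of $t$ |
| $Z^+$ | the part of $Z$ with $p_{it}>\rho$ |
| $K$ | $\sum\min\{r_ip_{it},r_jp_{jt}\}$ over the terms of $Z^+$ whose leader has a partner, on $j$ |
| $H$ | $\sum r_i$ over jobs started on a product $i$ that has a ghost |
| $N,\ I,\ O$ | the leader's revenue, summed over pairs that are created, opened by inspection, or hit by a real draw, respectively |

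The first lemma describes what the policy's optimization earns.

**Lemma 2.** *We have*
$$\mathrm{ALG}\ge \mathrm{OPT}-B-\tfrac34W+\tfrac18C-\tfrac1m\mathrm{ALG}+\eta\,(10H+I+O-0.85N-40Y-Z+2Z^+-4K)$$
*and $\frac74R\ge\varepsilon\,(\mathrm{OPT}-B-40\eta\,\mathrm{OPT}-2\eta N)$.*

The second lemma bounds the blocked revenue $B$.

**Lemma 3.** *We have $B\le \mathrm{ALG}/(1-\theta)$ and*
$$\mathrm{ALG}\ge B+\tfrac34W-4\eta\sqrt\rho\,\mathrm{OPT}+\eta\,(0.959N+40Y+Z-2Z^+-6H-I-O).$$

The third lemma says that pairs are plentiful and that a partner seldom cancels its leader.

**Lemma 4.** *We have $R\le3N+2H+C$ and $K\le4\theta N+R/800+200C/\rho$.*

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal S$ is closed under subsets. For all inventories, revenues and usage distributions, and every fixed sequence of customers, the sealed-pair policy satisfies*
$$\mathrm{ALG}\ge\left(\tfrac12+10^{-19}\right)\mathrm{OPT}.$$

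**Proof.** We may assume that $\mathrm{ALG}\le0.51\,\mathrm{OPT}$. Each leader is real with probability $1/2$, so $N\le2\,\mathrm{ALG}$. The second bound of Lemma 2 and the first bound of Lemma 3 then give $\frac74R\ge0.48\,\varepsilon\,\mathrm{OPT}$. Hence $R\ge\mathrm{OPT}/200$.

Add the two main inequalities of Lemmas 2 and 3, and apply Lemma 4 with $800\eta/\rho=0.04$:
$$\begin{aligned}
2\,\mathrm{ALG}-\mathrm{OPT}+4\eta\sqrt\rho\,\mathrm{OPT}+\tfrac1m\mathrm{ALG}
&\ge\eta\,(0.109N+4H-4K)+C/8\\
&\ge\eta\,(0.108N+4H-0.005R)+0.085\,C\\
&\ge 0.031\,\eta R\ \ge\ 1.55\cdot10^{-4}\,\eta\,\mathrm{OPT}.
\end{aligned}$$
Since $4\sqrt\rho=4\cdot10^{-5}$, we obtain
$$2\,\mathrm{ALG}-\mathrm{OPT}\ge\big(1.15\cdot10^{-4}\eta-10^{-20}\big)\,\mathrm{OPT}\ge5\cdot10^{-19}\,\mathrm{OPT}.\qquad\square$$

### 3.2. Fork-Coupling Technique

At most one timer starts on each product in each period. Give every possible timer an independent *nominal duration* from its product's distribution. A timer uses this duration unless it is overwritten as described below. The *history* records all events so far, but of a nominal duration it records only whether it exceeds the current age.

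In each period the policy performs its three steps, and then the benchmark's outcome is drawn. An outcome is either $0$ or a sale $(i,d)$ of product $i$ with duration $d$. Its true law is $\mu_t(i,d)=p_{it}F_i(\{d\})$, with the remaining mass on $0$. A sale $(i,d)$ in period $t$ is *long* for a timer of product $i$ with start $s\le t$ if $d>t-s$.

**Forks.** A *fork* consists of a timer and a sign. Forks exist only in the analysis, and there are two kinds.

- A suitable period creates a *sale fork* on the new timer of the larger draw in two cases. The sign is $-1$ if a pair is created. The sign is $+1$ if no pair is created and the larger draw is real. Each case has probability $1/3$.
- Opening a pair with a running old leader in Step 1 creates a *duration fork* on that leader's timer. The sign is $+1$ if the leader is real, and $-1$ if it becomes a ghost.

Number the forks in order of creation. Given that a fork is created, its sign is fair, even conditionally on the earlier history and on all nominal durations.

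A fork that exists at the start of period $t$ is *active* in that period if all of the following hold:

- its timer's nominal duration exceeds its age;
- no earlier sale was long for its timer;
- it has not been queried earlier;
- if it is a sale fork, its timer is young.

An active fork on product $i$ is *eligible* if it is the earliest active fork of its kind on $i$ and, in the case of a sale fork, $p_{it}\le\rho$.

**The benchmark's outcome.** Each eligible fork $k$ on product $i$ has a parameter $\vartheta_k$ and two sets of outcomes $E_k\subseteq E_k'$.

- For a sale fork, $\vartheta_k=\theta_1$, the set $E_k$ contains all sales of $i$, and $E'_k$ contains all outcomes.
- For a duration fork, $\vartheta_k=\theta_2$, the set $E_k$ contains the sales that are long for its timer, and $E_k'$ contains all sales of $i$.

At most one fork is *queried* in a period, fork $k$ with probability $2\vartheta_k\mu_t(E_k)$. The outcome is then drawn from $\mu_t(\cdot\mid E_k)$ if the sign is $+1$, and from $\mu_t(\cdot\mid E'_k)$ if it is $-1$. The event of no query and the outcome have the joint measure
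$$\mu_t-\sum_k\vartheta_k\,\mu_t(E_k)\big[\mu_t(\cdot\mid E_k)+\mu_t(\cdot\mid E'_k)\big].\tag{1}$$
This measure is at least $(1-2\theta_1-2\theta_2)\mu_t\ge0$, and it has exactly the remaining mass.

Let $\xi_{it}$ and $\zeta_{it}$ be the signs of the eligible sale fork and the eligible duration fork on $i$, with value $0$ if there is none. Let $a$ be the age of the latter's timer, and put $\bar\xi_t=\sum_jp_{jt}\xi_{jt}$. Given the history, the sale $(i,d)$ has probability $g_{it}(d)\mu_t(i,d)$, where
$$g_{it}(d)=1+\theta_1(\xi_{it}-\bar\xi_t)+\theta_2\zeta_{it}\big(\mathbf 1\{d>a\}-G_i(a)\big).$$
Define
$$\gamma_{it}=1+\theta_1(\xi_{it}-\bar\xi_t)+\theta_2\zeta_{it}\big(1-G_i(a)\big).\tag{2}$$
Both quantities lie in $[1-\theta,1+\theta]$ and are determined at the start of the period.

**Overwriting.** We *confirm* a sale $(i,d)$ with probability $\min\{1,\gamma_{it}/g_{it}(d)\}$. Relative to $\mu_t$, confirmed sales have density at least $1-\theta$, and unconfirmed sales have density at most $\theta_2$.

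A timer is *live* in period $t$ if its nominal duration exceeds its age and no confirmed sale in an earlier period was long for it. The *top timer* of a product is its job after Step 3 or, if it has no job, its ghost. If a confirmed sale $(i,d)$ is long for a live top timer, we overwrite that timer's duration with $d$.

We record two consequences.

- **(P1)** The timer of an active fork of sign $+1$ is the open job of its product. Indeed, it is nominally running and has not been overwritten.
- **(P2)** On sales that are long for the top timer of $i$, the confirmed density equals $\gamma_{it}$. If $\zeta_{it}\le0$, this holds because $g_{it}\ge\gamma_{it}$ everywhere. If $\zeta_{it}=1$, then the top timer has age $a$ by (P1), and $g_{it}(d)=\gamma_{it}$ for $d>a$.

**Lemma 5.** *Under this coupling, the policy and the benchmark each have their true law. Moreover, the following hold.*

*(a) Let $\sigma_k$ be the sign of fork $k$. Let $\Phi$ be a bounded function of the nominal durations, the history before $\sigma_k$ is drawn, and the benchmark's outcomes and queries to forks $1,\dots,k$ before period $t$. If $\Phi$ vanishes unless fork $k$ is active in period $t$, then $\mathbb E[\sigma_k\Phi]=0$.*

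*(b) Condition on the history before the draws of a period and on their creating a pair led by $i$. Then the partner's product is independent of the process formed by the benchmark's outcomes and the activity of the pair's sale fork.*

**Proof.** *The policy.* Given the history, the duration of a running timer that has not been overwritten has law $F_i$ conditioned to exceed its age. These durations are conditionally independent, because no step depends on their unrevealed parts. By (P2), an overwriting value has the same conditional law.

We could therefore generate the same process differently. First decide whether an overwrite occurs and on which timer, with probabilities determined by the history. If one occurs, read that timer's existing duration and use it as $d$. Then draw the query from its conditional law. In this description no duration ever changes, so the policy has its true law.

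*The benchmark.* Condition on all nominal durations. The *$k$-truncated process* generates outcomes and queries by the rules above, ignoring all forks after the $k$th. It is well defined without reference to the policy's later behavior. The reason is that eligibility of forks $1,\dots,k$ depends only on those forks, the nominal durations, the outcomes, and the queries to those forks.

We claim that, given the history through the creation of fork $k$, the subsequent outcomes and queries to forks $1,\dots,k$ follow the $k$-truncated process. We use backward induction on $k$; there are at most $2T$ forks.

Until fork $k+1$ is created, the true rules are the $k$-truncated rules. From then on, by induction, the process is $(k+1)$-truncated. In that process the fair sign $\sigma_{k+1}$ is consulted at most once, so it can be tossed at the moment of the query. Averaging over it restores exactly the term that fork $k+1$ removes in (1). This gives the $k$-truncated rules and proves the claim.

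For $k=0$, the claim says that the outcomes follow $\mu_t$, which is the benchmark's true law. Part (a) holds because the $k$-truncated process does not consult $\sigma_k$ before fork $k$ is queried. Part (b) holds because the truncated process does not involve the partner, and the draws are independent of the nominal durations. □

### 3.3. Exposure of a Timer

For a timer of product $i$ with start $s$, let
$$M_t=\frac{\mathbf 1\{\text{live in }t\}}{G_i(t-s)},$$
interpreted as $0$ when the timer is not live. Its *exposure* in period $t$ is $p_{it}\mathbf 1\{\text{live in }t\}$.

A *lead timer* is one that began as a leader. A live lead timer has an *accident* when one of its forks is queried, or when an unconfirmed sale is long for it. Let $X$ be the expected total exposure of lead timers in periods after their first accident, each weighted by its product's revenue. A live lead timer with no earlier accident has seen no long sale. Hence its sale fork is active if it is young, and its duration fork is active once created.

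**Lemma 6.**

*(a) A job or ghost of product $i$ that is present in period $t$ is live if $p_{it}>0$.*

*(b) From any moment of period $t$ after Step 1, a timer's expected remaining exposure is at most $M_t/(1-\theta)$.*

*(c) Let $v_\tau$ be the weight of a job after Step 3 of period $\tau$, taken to be $0$ once it ceases to be a job. Given the history after Step 3 of period $t$, we have $\mathbb E\sum_{\tau\ge t}\gamma_{i\tau}p_{i\tau}v_\tau\le v_tM_t$.*

*(d) For a partner on $j$, let $Q_t=\mathbf 1\{\text{sealed}\}/(1-z)$, evaluated at the start of period $t$. Given the history at its creation, $\mathbb E\sum_tp_{jt}Q_t\le1/(1-\theta)$.*

*(e) $X\le4\theta N$.*

**Proof.** (a) Suppose that the timer is present but not live. Then there was a first confirmed long sale $(i,d)$ for it, in a period $\tau<t$. Since $p_{it}>0$, the benchmark's unit has returned, so $t\ge\tau+d$.

If the timer was top in period $\tau$, its duration became $d$. It has then stopped by period $s+d\le t$, a contradiction. This settles the case of jobs.

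Otherwise it was a ghost in period $\tau$, and the product had a job with start $s'\in(s,\tau]$. That job was live, by the case just settled, so its duration became $d>\tau-s\ge s'-s$. Its timer therefore runs in period $2s'-s$, and the ghost is removed by then. As $2s'-s<\tau+d\le t$, this is again a contradiction.

(b) Write the conditional probability of a confirmed long sale in period $t$ as $\hat\gamma_t\,p_{it}G_i(t-s)$. Then $\hat\gamma_t\ge1-\theta$, and $\hat\gamma_t=\gamma_{it}$ for a top timer by (P2). A live timer that escapes such a sale remains live with probability $G_i(t+1-s)/G_i(t-s)$. Hence, given the history after Step 3,
$$\mathbb E[M_{t+1}]\le M_t-\hat\gamma_t\,p_{it}\mathbf 1\{\text{live in }t\}.\tag{3}$$
Summing proves (b). If the benchmark has already moved in period $t$, we use only $\mathbb E[M_{t+1}]\le M_t$ and sum from period $t+1$.

(c) Opening a pair preserves a job's expected weight, and expiry only lowers it. Multiply (3) by $v_t$, use (a), and sum.

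(d) In a pairing or plain period, $1-z$ is multiplied by $1-x_j$, and the job stays sealed with probability at most $1-x_j$. No other step increases $\mathbf 1\{\text{sealed}\}/(1-z)$. So (3) and (a) give
$$\mathbb E[Q_{t+1}M_{t+1}]\le Q_tM_t-(1-\theta)p_{jt}Q_t,$$
given the history at the start of period $t$. Summing proves (d).

(e) A sale fork is queried with probability at most $2\theta_1p_{it}$, and only at young ages. Thus a live lead timer has an accident in period $t$ with probability at most
$$(3\theta_1+2\theta_2+\theta_2)\,p_{it}G_i(t-s)\le3\theta\,p_{it}G_i(t-s).$$
By (b), its expected exposure afterward is at most $1/((1-\theta)G_i(t-s))$. Sum over $t$ and apply (b) once more. This gives at most $3\theta/(1-\theta)^2\le4\theta$ for each lead timer. □

### 3.4. Revenue of the Policy

**Proof of Lemma 2.** Fix a period and drop the index $t$. Let $w,\pi$ be the weights and penalties just after the mode is drawn, and let $w',\pi'$ be their values when $x$ is chosen.

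*Pairing and plain periods.* Here $w'=w$. Comparing each $x^\ell$ with $p$ and averaging over $\ell$ gives
$$\langle w,x\rangle-\sum_j\frac{h_j}m\sum_\ell y_j^{\ell-1}x_j^\ell\ \ge\ \langle w,p\rangle-\sum_jh_jx_jp_j.\tag{4}$$
If a partner has $x_j>0$, then $w_j>0$, so $\eta r_i/3<r_j/4$. Consequently $h_jx_j\le\frac34r_j\bar x_j$ for every product. Also,
$$\frac1m\sum_\ell y_j^{\ell-1}x_j^\ell=\frac12\Big(x_j^2-\sum_\ell(x_j^\ell/m)^2\Big)\ge\frac12\Big(x_j^2-\frac{x_j}m\Big).$$
Therefore
$$\langle w,x\rangle\ge\langle w,p\rangle+\frac12\sum_jh_jx_j^2-\frac34\sum_jr_jp_j\bar x_j-\frac1m\sum_jr_j\bar x_j.\tag{5}$$

Inequality (4) also gives $\frac74\sum_jr_j\bar x_j\ge\langle w,p\rangle$. Penalties on non-partners are at most $40\eta r_j$. By Lemma 6(a) and (b), partners contribute at most $2\eta N$ to the expected sum of $\langle\pi,p\rangle$ over all periods. The mode is independent of the state and of $p$, so the second claim of the lemma follows.

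*Inspection periods.* Let $I_t$ be the sum of the leaders' revenues over the pairs opened in Step 2. Expectations here are conditional on the history just after the mode is drawn. The opening rule gives
$$\mathbb E\,V(w')\ge\langle w,p\rangle+250\eta\,\mathbb EI_t.\tag{6}$$
An opening does not lower the expected weight of the leader's product. It lowers that of the partner's product by at most $20\eta r_j\le20\eta r_i$. Hence
$$\mathbb E\langle w',p\rangle\ge\langle w,p\rangle-20\eta\,\mathbb EI_t.\tag{7}$$

Now take a pair that remains sealed, with leader on $i$ and partner on $j$. Put $r_jp_j=0$ if there is no partner. If the leader were revealed to be simulated, the vector $p$ would have value at least $\langle w',p\rangle+(r_ip_i-r_jp_j)/2$. If it were revealed to be real, the vector $x$ would have value at least $V(w')-r_ix_i/2$. The pair fails the opening test, so
$$V(w')-\langle w',p\rangle\ge\tfrac12(r_ip_i-r_jp_j-r_ix_i)-500\eta r_i.$$
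The left side is nonnegative. If $p_i>\rho$, it follows that
$$V(w')-\langle w',p\rangle\ge\tfrac14r_ip_i-\tfrac12\min\{r_ip_i,r_jp_j\}-r_ip_i\bar x_i/\rho.$$

There are fewer than $1/\rho$ such pairs, so we may add these inequalities with coefficient $800\eta=0.04\rho$ each. Let $Z^+_t$ and $K_t$ be this period's terms of $Z^+$ and $K$. The pairs opened in Step 2 contribute at most $I_t$ to $Z_t^+$. Thus
$$V(w')-\langle w',p\rangle\ge200\eta\,(Z_t^+-2K_t-I_t)-0.04\sum_ir_ip_i\bar x_i.$$
Combine this with (7), and average the result with (6):
$$\mathbb E\langle w',x\rangle\ge\langle w,p\rangle+15\eta\,\mathbb EI_t+100\eta\,(Z_t^+-2K_t)-0.02\,\mathbb E\sum_ir_ip_i\bar x_i.\tag{8}$$

*Summation.* Inspection has probability $1/50$, independently of $Z_t^+$ and $K_t$. Summing (5) and (8) gives
$$\mathrm{ALG}-P\ge\mathrm{OPT}-B-P^*-\tfrac34W+\tfrac18C-\tfrac1m\mathrm{ALG}+\eta\,(15I+2Z^+-4K).\tag{9}$$
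Here $P^*=\mathbb E\sum_t\langle\pi,p\rangle$. The quantity $P$ is $\mathbb E\sum_t\langle\pi',x\rangle$, plus the expected sum of the terms $\eta r_i(1-z)x_j^2/6$ that partners contribute to (5).

*Upper bound on $P^*$.* Since $2+z\le2/(1-z)$, a partner's penalty averaged over the modes is at most $\eta r_i\big(\frac23(1-\varepsilon)+\varepsilon\big)/(1-z)$. Lemma 6(d) gives
$$P^*\le\eta\,(40Y+Z+0.68N).$$

*Lower bound on $P$.* A leader contributes $\eta r_ix_i$ to $P$. A partner contributes $\eta r_ix_j$ in inspection mode. In the other modes it contributes $\eta r_ix_j$ less a discount of
$$\eta r_i\Big(x_j-\frac{(2+z)x_j}3-\frac{(1-z)x_j^2}6\Big)=\frac{\eta r_i}6(1-z)\big(1-(1-x_j)^2\big).$$
This discount is at most $\eta r_i/6$ times the expected decrease, in that period, of $(1-z)\mathbf 1\{\text{partner sealed}\}$. That process starts at $1$, never increases, and is nonnegative. Pairs therefore contribute at least $\eta(O-N/6)$ to $P$.

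Ghosts contribute $40\eta H_0$, where $H_0$ is the expected sum of $r_ix_i$ over products that are free and have a ghost after Step 2. A job starts on $i$ with conditional probability at most $\frac43\bar x_i$. A sealed job on a product with a ghost was started under that ghost, and a real draw falls on it at most once. Hence $H\le\frac43(H_0+\frac12H)$, that is, $H\le4H_0$.

Altogether $P\ge\eta(10H+O-N/6)$. Substituting both bounds in (9) proves the lemma. □

### 3.5. Blocked Revenue

**Proof of Lemma 3.** Call $\sum_\tau\gamma_{i\tau}p_{i\tau}v_\tau$ the *load* of a job. By Lemma 6(c), a job's expected load is at most its initial weight. Weighted by revenues, the initial weights have expected sum ALG, and the loads have expected sum
$$\mathbb E\sum_{i,t}r_i\gamma_{it}p_{it}(u_{it}+\bar x_{it}).$$
This proves $B\le\mathrm{ALG}/(1-\theta)$.

Let $L\le N/2$ be the expected revenue-weighted load of the lead timers, and let $\Delta=\mathbb E\sum_{i,t} r_ip_{it}u_{it}(\gamma_{it}-1)$. Keeping the slack of the lead timers gives
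$$\mathrm{ALG}\ge B+\Delta+(1-\theta)W+(N/2-L).\tag{10}$$

*The term $\Delta$.* We treat the three parts of (2) in turn.

By (P1), $\xi_{it}=1$ implies $u_{it}=1$. Lemma 5(a), summed over sale forks, then gives
$$\mathbb E[p_{it}u_{it}\xi_{it}]=\mathbb E\big[p_{it}\mathbf 1\{\xi_{it}=-1\}(1-u_{it})\big].$$
Suppose that $i$ carries a leader with no earlier accident and that $0<p_{it}\le\rho$. Its sale fork is active, so $\xi_{it}\ne0$, and (P1) forces $\xi_{it}=-1$. Thus this part of $\Delta$ is at least $\frac12\theta_1(Z-Z^+-X)$.

The same argument for duration forks gives
$$\mathbb E\big[p_{it}u_{it}\zeta_{it}(1-G_i(a))\big]=\mathbb E\big[p_{it}\mathbf 1\{\zeta_{it}=-1\}(1-u_{it})(1-G_i(a))\big].$$
Suppose that $i$ is free, has a ghost with no earlier accident, and has $p_{it}>0$. Then $\zeta_{it}=-1$, and $1-G_i(a)>\varepsilon$ because $a$ is old. Thus this part is at least $\theta_2\varepsilon(Y-X)$.

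For the part involving $\bar\xi_t$, let $A_t=\sum_ir_ip_{it}$. Expand $\mathbb E[A_t\bar\xi_t^2]$ as a sum over pairs of eligible sale forks. Each cross term vanishes by Lemma 5(a), applied to the later fork. Eligible sale forks have $p_{it}\le\rho$, so $\mathbb E[A_t\bar\xi_t^2]\le\rho\,\mathbb EA_t$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\bar\xi_t\sum_ir_ip_{it}u_{it}\Big]\le\mathbb E\big[A_t|\bar\xi_t|\big]\le\sqrt\rho\;\mathbb EA_t.$$
The three parts together give
$$\Delta\ge\eta\,(2Z-2Z^++42Y-44X)-4\eta\sqrt\rho\,\mathrm{OPT}.\tag{11}$$

*Old rentals.* Let $\Lambda$ be the expected revenue-weighted exposure of the timers of positive duration forks, counted from the creation of the fork. We show that
$$\Lambda\le X+Y+3H.\tag{12}$$
Apart from at most $X$, this exposure occurs while the fork is active. By Lemma 5(a), we may count the exposure of active negative duration forks instead. At the start of a period, the timer of such a fork is live and falls into one of three cases.

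1. It is a ghost on a free product. This contributes at most $Y$.
2. It is a ghost on a product with a job. That job started under the ghost, so this contributes at most $H/(1-\theta)$ by Lemma 6(a) and (b).
3. It has been removed because a later timer was running in period $2s'-s$.

For the third case, fix a job that starts in period $s'$ under a ghost with start $s$, and put $b=s'-s$. Let $q$ be the conditional probability, given the history, that the job's final duration exceeds $b$. Consider the product of $q$ and the ghost's process $M$.

During a benchmark move, $q$ is a martingale by (P2), and the ghost can only cease to be live. During expiry, the two timers evolve independently, $q$ is a martingale, and $M$ does not increase in expectation. The product is therefore a supermartingale. Its initial value is at most $G_i(b)/G_i(b)=1$. Hence
$$\mathbb E\big[\mathbf 1\{\text{the later timer runs in period }s'+b\}\,M_{s'+b}\big]\le1.$$
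By Lemma 6(b), the third case contributes at most $H/(1-\theta)$. This proves (12).

*The slack.* Let $O'$ be the expected revenue-weighted number of pairs opened in Steps 2 and 3. Given that a period is not an inspection, it is a pairing period with probability $1/49$. The simulated and real draws have the same law, and each pair is hit by a real draw at most once. Hence $O'\le I+O+N/49$.

We split the load of a lead timer into four parts: its first period, the periods at whose start it is sealed, the periods after an opening in Step 2 or 3, and the periods from an opening in Step 1 onward. At an opening in Step 2 or 3 the leader is young, so $M_t\le1/(1-\varepsilon)$, and it is real with probability $1/2$. Using Lemma 6(c) for this part,
$$L\le(1+\theta)\big(W+\tfrac12Z+\Lambda\big)+\frac{O'}{2(1-\varepsilon)}.$$
Since $N/2-L\ge0$ and $(1-\varepsilon)(1+\theta)\le1$,
$$N/2-L\ \ge\ \eta(1-\varepsilon)(N-2L)\ \ge\ \eta\big((1-\varepsilon)N-2W-Z-2\Lambda-O'\big).\tag{13}$$

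Substitute (11), (12) and (13) in (10). The coefficient of $W$ is $1-\theta-2\eta\ge3/4$. The terms in $N$ and $X$ are
$$\eta\big((1-\varepsilon-\tfrac1{49})N-46X\big)\ge0.959\,\eta N,$$
by Lemma 6(e). The remaining terms are those in the statement. □

### 3.6. Counting Pairs

**Proof of Lemma 4.** Fix a pairing period $s$ and condition on the history before its draws. Put $R_s=\sum_ir_i\bar x_i$ and $C_s=\sum_ir_i\bar x_ix_i$.

After Step 3(b), the revenue of the larger draw has expectation at least $R_s$. We divide this expectation into three cases.

- Suitable periods contribute three times the expected increment of $N$.
- Equal draws contribute $C_s$.
- A larger draw with a ghost contributes at most $2\sum_{i\text{ has a ghost}}r_i\bar x_i$. This is at most twice the expected increment of $H$.

Summing over periods proves $R\le3N+2H+C$.

The terms of $K$ that occur after an accident total at most $X\le4\theta N$. In every other nonzero term, the pair's sale fork is active.

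A pair with leader on $i$ and partner on $j$ is created in period $s$ with probability at most $\frac23\bar x_i\bar x_j$. By Lemma 5(b), the accident-free terms from pairs created in period $s$ have expectation at most
$$\sum_i\tfrac23\bar x_i\;\mathbb E\Big[\sum_t\mathbf 1\{\text{fork active},\ p_{it}>\rho\}\sum_j\bar x_j\min\{r_ip_{it},r_jp_{jt}\}\ \Big|\ \text{pair led by }i\Big].$$
For $\alpha>0$,
$$\bar x_j\min\{r_ip_{it},r_jp_{jt}\}\le\bar x_j\sqrt{r_ip_{it}r_jp_{jt}}\le\tfrac12\big(\alpha r_ip_{it}p_{jt}+r_j\bar x_j^2/\alpha\big).$$
When $p_{it}>\rho$, the sum over $j$ is therefore at most $\frac12p_{it}\big(\alpha r_i+C_s/(\alpha\rho)\big)$.

The timer of an active fork is live, and its expected exposure is at most $1/(1-\theta)\le3/2$. The whole expression is thus at most $\frac12\big(\alpha R_s+C_s/(\alpha\rho)\big)$. Take $\alpha=1/400$ and sum over $s$. □

## 4. Conclusions

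For online assortment optimization with reusable products, substitutable choice and product-dependent usage distributions, the optimal competitive ratio is bounded away from $1/2$, whatever the inventories. This answers the question left open by Gong et al. (2022), for policies with an exact assortment oracle, sampling access and one quantile of each usage distribution.

Our margin is tiny, largely because the analysis must separate small from large purchase probabilities. Two questions remain: where the optimal ratio lies between our bound and $1-1/e$, and whether $1/2$ can be beaten with no information about the usage distributions.
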